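# The Approximation Threshold of Fully Dynamic Consistent Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We study facility location in a general metric space whose points, which serve both as clients and as facility sites, are inserted and deleted. Cohen-Addad et al. [NeurIPS'19] maintain an $O(1)$-approximation with constant amortized recourse and $O(n^*\log n^*)$ update time, where $n^*$ bounds the number of points present at once.

We determine the best ratio compatible with constant amortized recourse: against an adaptive adversary, it is exactly $\sqrt2$. A deterministic algorithm achieves $\sqrt2+\varepsilon$ with amortized recourse $O(1/\varepsilon^2)$, while ratio $\sqrt2-\varepsilon$ forces amortized recourse $\Omega(\varepsilon n^*)$. That algorithm takes exponential time. With $O_\varepsilon(n^*\log n^*)$ worst-case update time, we achieve ratio $\frac{1+\sqrt5}{2}+\varepsilon\approx1.618+\varepsilon$ with constant amortized recourse, and ratio $2+\varepsilon$ with constant worst-case recourse.

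## 1 Introduction

A clustering of evolving data is judged by its cost, by the time needed to update it, and by its *recourse*, the number of centers that change. We consider these three measures for facility location. Given a set $X$ of points with a metric $d$ and an opening cost $f$, the task is to choose $S\subseteq X$ minimizing
$$C(X,S)=f\,|S|+\sum_{x\in X}d(x,S).$$
In the fully dynamic problem, points enter and leave $X$ one at a time, and a facility can be open only at a point that is currently present.

Cohen-Addad, Hjuler, Parotsidis, Saulpic and Schwiegelshohn [9, Theorem 2.1] obtained a constant approximation with near-linear update time and constant amortized recourse. They also showed that the last two bounds are essentially optimal, so the approximation ratio is the measure left to improve. Their analysis, which does not try to optimize constants, turns a static $\alpha$-approximation into a dynamic $(8\alpha+4)$-approximation. This gives $68$ for the factor $8$ of Meyerson's algorithm, and $12$ even for an exact solver.

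The obstacle is that a single point can matter a great deal. Inserting or deleting one well-placed site can change the optimum by a constant factor, and can reverse the right decision for most other facilities. An algorithm with small recourse must make those decisions before it knows which sites will be available.

### 1.1 Our Contribution

We work in the model of [9] and write $\varphi=(1+\sqrt5)/2$.

- We show that the approximation threshold for constant amortized recourse is $\sqrt2$. Ratio $\sqrt2+\varepsilon$ is achievable deterministically (Theorem 2.1). Against an adaptive adversary, ratio $\sqrt2-\varepsilon$ requires linear recourse, whatever the running time (Proposition 2.8).
- We lower the ratio of [9] to $\varphi+\varepsilon$ while keeping its update time, recourse and success probability for every fixed $\varepsilon$ (Theorem 3.1).
- We obtain ratio $2+\varepsilon$ with the same update time and constant recourse at *every* update (Theorem 4.1).

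| | Ratio | Update time | Recourse |
|---|---|---|---|
| [9] | $O(1)$ | $O(n^*\log n^*)$ | $O(1)$ amortized |
| Theorem 4.1 | $2+\varepsilon$ | $O(\varepsilon^{-6}n^*\log n^*)$ | $O(\varepsilon^{-2})$ worst case |
| Theorem 3.1 | $\varphi+\varepsilon$ | $O(\varepsilon^{-6}n^*\log n^*)$ | $O(\varepsilon^{-2})$ amortized |
| Theorem 2.1 | $\sqrt2+\varepsilon$ | exponential | $O(\varepsilon^{-2})$ amortized |
| Proposition 2.8 | $\sqrt2-\varepsilon$ | any | $\Omega(\varepsilon n^*)$ amortized |

We leave open whether $\sqrt2+\varepsilon$ is achievable in polynomial time or with constant worst-case recourse. For oblivious adversaries, we show only that the threshold lies between $(1+\sqrt2)/2$ and $\sqrt2$.

**Techniques.** We open a small set of *hubs*, chosen so that no few deletions can hurt it much. The hubs give each point $x$ a fallback cost $q_x$. Up to a small total error, any short sequence of updates acts like replacing $q_x$ by an adversarial penalty in $[q_x/2,q_x]$. The dynamic problem thus becomes a static one: find a single solution that is good for all these penalties. Optimizing for the geometric mean $q_x/\sqrt2$ gives ratio $\sqrt2$, and a greedy algorithm with opening cost $\varphi f$ gives ratio $\varphi$.

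### 1.2 Related Work

**Online and Consistent Clustering.** Meyerson [20] introduced online facility location, and Cygan et al. [10] added deletions. Lattanzi and Vassilvitskii [17] initiated the study of consistent clustering. Buchbinder et al. [5] compare an algorithm's recourse with the best offline recourse. For fully dynamic $k$-median, constant approximations are known with polylogarithmic recourse, both amortized [2] and in the worst case [11].

**Dynamic Facility Location.** The closest work is [9]. From it we take three ideas: rebuild after a number of updates proportional to the optimum, open every inserted point, and replace a deleted facility by a nearby substitute. Faster constant approximations exist in doubling metrics [12] and in Euclidean space [3].

For a fixed set of sites, Guo et al. [14] achieve ratio $1+\sqrt2+\varepsilon$ with logarithmic recourse under insertions only. Bhattacharya et al. [4] achieve a constant ratio with logarithmic recourse under insertions and deletions of clients. These two papers allow non-uniform opening costs and also count client reassignments, which we do not. We know of no earlier fully dynamic algorithm with constant recourse and ratio below $2$ in the model of [9].

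**Static and Robust Algorithms.** The general static problem has polynomial-time threshold $1.463\ldots$; see [13, 15] and the references there. We use the radii of Mettu and Plaxton [19] and estimate them as Bădoiu et al. [1] do. Our greedy procedure adapts that of Jain et al. [16], whose version with penalties is studied in [16, 6]. Scaling the opening cost goes back to [7, 18], and a greedy algorithm with geometric levels appears in [8].

Our hubs are weighted inversely to their marginal gain, an idea related to the sampling rule of Zhang et al. [21] for deletion-robust submodular maximization. Rebuilding in the background and switching solutions gradually are standard; see [9, 11].

### 1.3 Preliminaries

We scale distances so that $f=1$. The distance between any two points seen so far can be queried in constant time. Zero distances are allowed, and a reinserted point counts as new. Let $X^t$ be the set after $t$ updates, with $X^0=\emptyset$. Let $n$ be the number of updates and $n^*\ge2$ a known bound on $|X^t|$. An *adaptive* adversary sees the algorithm's entire past before choosing each update.

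We write $\mathrm{OPT}(X)$ for the optimal cost and $\mathrm{OPT}^t=\mathrm{OPT}(X^t)$. We set $d(x,\emptyset)=\infty$ and $a^+=\max\{a,0\}$. Throughout,
$$0<\varepsilon\le1/2,\qquad\theta=1/\varepsilon,\qquad K=96.$$
We prove ratios of the form $c+O(\varepsilon)$; rescaling $\varepsilon$ gives the stated theorems.

Minima and inequalities of vectors are coordinatewise, and a scalar stands for a constant vector. For a vector $w$ indexed by $X$, let
$$\mathrm{gain}(z,w)=\sum_{x\in X}\bigl(w_x-d(x,z)\bigr)^+.$$
The *radius* $r_z$ of $z\in X$ is the number with $\mathrm{gain}(z,r_z)=1$ [19]. It satisfies $1/|X|\le r_z\le1$, and by convexity $\mathrm{gain}(z,ar_z)\ge a$ for $a\ge1$.

Let $A$ be an optimal cluster with center $o$. Each $x\in A$ satisfies $1\ge\sum_{y\in A}(r_x-d(x,o)-d(y,o))$. Dividing by $|A|$ and summing over all points gives
$$\sum_{x\in X}r_x\le2\,\mathrm{OPT}(X).\tag{1}$$
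Finally, for all sets $Z$ and $D$,
$$\min\{w_x,d(x,Z\setminus D)\}\le\min\{w_x,d(x,Z)\}+\sum_{z\in Z\cap D}\bigl(w_x-d(x,z)\bigr)^+.\tag{2}$$

**Roadmap.** Section 2 develops the reduction to a static problem and proves the threshold. Section 3 gives the fast algorithm, and Section 4 treats worst-case recourse.

## 2 Dynamic Facility Location at the Threshold

This section establishes the following theorem and a matching lower bound.

**Theorem 2.1.** *For every $\varepsilon\in(0,1/2]$, a deterministic fully dynamic algorithm maintains a set $S^t\subseteq X^t$ such that:*

- *$C(X^t,S^t)\le(\sqrt2+\varepsilon)\,\mathrm{OPT}^t$ at all times $t$;*
- *$\sum_{t=1}^n|S^t\triangle S^{t-1}|=O(n/\varepsilon^2)$.*

We first construct a *plan* for a fixed snapshot $X$, then show that the plan survives a few updates, and finally renew it periodically. We will need a variant of [9, Lemma 2.2].

**Lemma 2.2.** *If $|X\triangle Y|\le u$, then $\mathrm{OPT}(Y)\le2\,\mathrm{OPT}(X)+u$.*

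*Proof.* Open all of $Y\setminus X$. Move each optimal facility of $X$ to its nearest point in $X\cap Y$, if there is one. The connection cost of each point of $X\cap Y$ at most doubles. $\square$

**Selecting the hubs.** Suppose we have estimates $\rho$ with $r\le\rho\le4r$. Put $R=\sum_x\rho_x$, so that $R\le8\,\mathrm{OPT}(X)$ by (1). The following procedure may use any rule that accepts $z$ when $G\ge2\theta$ and rejects it when $G<\theta$.

> **Algorithm 1: Hubs$(X,\rho)$**
> 1. Set $H\leftarrow\emptyset$ and $v\leftarrow K\rho$.
> 2. For each $z\in X$ in turn, let $G=\mathrm{gain}(z,v)$. If $z$ is accepted, add it to $H$ and set $v_x\leftarrow v_x-\frac{\theta}{G}\bigl(v_x-d(x,z)\bigr)^+$ for all $x\in X$.
> 3. Return $H$ and the vector $q$ given by $q_x=\min\{v_x,\,2d(x,H)\}$.

However useful a hub is, it receives credit for a saving of only $\theta$. This is what limits the damage caused by deleting it.

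**Lemma 2.3.** *The output of Algorithm 1 has the following properties.*

- *(a) $|H|\le\varepsilon KR$.*
- *(b) $\mathrm{gain}(z,q)\le2\theta$ for all $z\in X\setminus H$.*
- *(c) If $q_x<K\rho_x$, then $d(x,H)\le q_x$.*
- *(d) Let $D\subseteq X$, and let $U\supseteq H\setminus D$ satisfy $d(x,U)\le2d(x,H)$ for all $x\in X\setminus D$. Then*
$$\sum_{x\in X\setminus D}\bigl(\min\{K\rho_x,d(x,U)\}-q_x\bigr)^+\le\theta|D|.$$

*Proof.* Each hub lowers $\sum_xv_x$ by exactly $\theta$. Since $\theta/G\le1$, a hub $z$ that lowers $v_x$ leaves $v_x\ge d(x,z)\ge0$. This gives (a). A rejected point had gain below $2\theta$, and $v$ only decreases, which gives (b).

Part (c) is clear if $q_x=2d(x,H)$. Otherwise $q_x=v_x<K\rho_x$, and the last hub that lowered $v_x$ is within distance $v_x$ of $x$.

In (d), the term of $x$ vanishes if $q_x=2d(x,H)$, so assume $q_x=v_x$. Let $w_x$ be the value of $v_x$ just after it was last lowered by a hub outside $D$, or $K\rho_x$ if this never happened. Then $w_x\ge\min\{K\rho_x,d(x,U)\}$. The difference $w_x-v_x$ consists of decrements made by hubs in $D$. Over all $x$, these decrements total at most $\theta|D|$. $\square$

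**Robust plans.** Call a penalty vector $p$ *admissible* if $q/2\le p\le q$. For $B\subseteq X\setminus H$, define
$$\mathrm{cost}_p(B)=|B|+\sum_{x\in X}\min\{p_x,d(x,B)\}.$$
A *plan* consists of $X,\rho,H,q$ as above and a set $B\subseteq X\setminus H$. It is *$c$-robust* if:

- **(P1)** $\mathrm{cost}_p(B)\le c\cdot\mathrm{cost}_p(O)$ for every admissible $p$ and every $O\subseteq X\setminus H$;
- **(P2)** $d(x,B\cup H)\le12r_x$ for every $x\in X$.

Taking $O=\emptyset$ in (P1) shows that $|B|\le cKR$. The next lemma gives a criterion for (P2).

**Lemma 2.4.** *Let $B\subseteq X\setminus H$ and $\sigma\in(0,\infty]$. Suppose every $z\in X\setminus H$ with $r_z\le\sigma$ satisfies*
$$\mathrm{gain}\bigl(z,\min\{4r_z,\,q/2,\,d(\cdot,B)\}\bigr)\le3.$$
*Then $d(z,B\cup H)\le12r_z$ for every $z\in X$ with $r_z\le\sigma$.*

*Proof.* We use induction in order of increasing radius, and may assume $z\notin H$. Since $\mathrm{gain}(z,4r_z)\ge4$, some $x$ has $d(x,z)<4r_z$ and $\min\{q_x/2,d(x,B)\}<4r_z$. It suffices to show that $d(x,B\cup H)\le8r_z$.

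This is immediate if $d(x,B)<4r_z$, so suppose $q_x<8r_z$. If $q_x<K\rho_x$, apply Lemma 2.3(c). Otherwise $r_x\le\rho_x=q_x/K<r_z/12$, and the induction hypothesis gives $d(x,B\cup H)<r_z$. $\square$

To verify (P1) for given $p$ and $O$, we use the notation
$$X_1=\{x:d(x,O)\le p_x\},\quad X_2=X\setminus X_1,\quad\Delta=\sum_{x\in X_1}d(x,O),\quad\Pi=\sum_{x\in X_2}p_x.\tag{3}$$
Thus $\mathrm{cost}_p(O)=|O|+\Delta+\Pi$.

**Lemma 2.5.** *Let $m=q/\sqrt2$, and let $B$ minimize $\mathrm{cost}_m$ over the subsets of $X\setminus H$. The resulting plan is $\sqrt2$-robust.*

*Proof.* Put $a=\min\{m,d(\cdot,B)\}$. Adding a point to $B$ cannot lower $\mathrm{cost}_m$, so $\mathrm{gain}(z,a)\le1$ for all $z\in X\setminus H$. Lemma 2.4 then gives (P2).

Now fix $p$ and $O$. Summing the gain bound over $z\in O$ gives
$$\sum_{x\in X_1}a_x\le|O|+\Delta.$$
The optimality of $B$ gives
$$\mathrm{cost}_m(B)\le\mathrm{cost}_m(O)\le|O|+\Delta+\sum_{x\in X_2}m_x.$$
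For $x\in X_1$ we use $\min\{p_x,d(x,B)\}\le\sqrt2\,a_x$, which holds because $p\le\sqrt2\,m$. For $x\in X_2$ we use $\min\{p_x,d(x,B)\}\le a_x+(p_x-m_x)^+$. Hence
$$\begin{aligned}\mathrm{cost}_p(B)&\le\mathrm{cost}_m(B)+(\sqrt2-1)\sum_{x\in X_1}a_x+\sum_{x\in X_2}(p_x-m_x)^+\\&\le\sqrt2\,(|O|+\Delta)+\sum_{x\in X_2}\max\{p_x,m_x\}.\end{aligned}$$
Since $m\le\sqrt2\,p$, the last sum is at most $\sqrt2\,\Pi$. $\square$

**Following a plan through a short sequence of updates.** For $A\subseteq X$, we maintain a set $\widehat A$ of representatives. Initially each $a\in A$ represents itself. When the representative of $a$ is deleted, we replace it by the point nearest to $a$ among the surviving points of $X$ outside $\widehat A$, if there is one. Each update changes $O(1)$ members of $\widehat A$ and takes $O(n^*)$ time.

Every surviving $x\in X$ satisfies
$$d(x,\widehat A)\le2d(x,A).\tag{4}$$
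Indeed, points leave $\widehat A$ only when they are deleted. So if $x\notin\widehat A$, then $x$ was eligible at every replacement, and each $a\in A$ has a representative within distance $d(a,x)$ of $a$.

When the current point set is $Y$, the *solution of the plan* is
$$T=\widehat H\cup\widehat B\cup(Y\setminus X),$$
where $\widehat H$ and $\widehat B$ are maintained separately. By (4) and (P2),
$$d(x,T)\le24r_x\le K\rho_x\qquad\text{for all }x\in X\cap Y.\tag{5}$$

**Lemma 2.6.** *Consider a $c$-robust plan for $X$, and let $Y$ arise from $X$ by at most $u$ updates. There are an admissible $p$ and a set $O\subseteq X\setminus H$ with*
$$C(Y,T)\le\mathrm{cost}_p(B)+|H|+3\theta u\qquad\text{and}\qquad\mathrm{cost}_p(O)\le\mathrm{OPT}(Y)+\theta u.$$
*In particular, $C(Y,T)\le c\cdot\mathrm{OPT}(Y)+|H|+(c+3)\theta u$.*

*Proof.* Let $D=X\setminus Y$ and $I=Y\setminus X$, so that $|D|+|I|\le u$. For $x\in D$ put $p_x=q_x$. For $x\in X\setminus D$ put
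$$h_x=d\bigl(x,(H\setminus D)\cup I\bigr),\qquad p_x=\min\bigl\{q_x,\max\{q_x/2,h_x\}\bigr\}.$$

*First inequality.* For $x\in X\setminus D$, let $e_x=(d(x,T)-q_x)^+$. By (4), (5) and Lemma 2.3(d), these numbers sum to at most $\theta|D|$. Since $T$ contains $H\setminus D$, $B\setminus D$ and $I$,
$$d(x,T)\le\min\{q_x,h_x,d(x,B\setminus D)\}+e_x\le\min\{p_x,d(x,B\setminus D)\}+e_x.$$
By (2) and Lemma 2.3(b), the minima on the right sum to at most $\sum_{x\in X}\min\{p_x,d(x,B)\}+2\theta|D|$. The points of $I$ have no connection cost, and $|T|\le|B|+|H|+|I|$. The first inequality follows.

*Second inequality.* Let $O^*$ be optimal for $Y$, and take $O=(O^*\cup D)\cap(X\setminus H)$. Then $|O|\le|O^*|+|D|$. Points of $H$ have $p_x=0$ and points of $D\setminus H$ lie in $O$. So only the points of $W=X\setminus(H\cup D)$ contribute to the sum in $\mathrm{cost}_p(O)$.

Let $x\in W$ be served by $o\in O^*$. There are three cases.

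- If $o\in W$, then $o\in O$, and $x$ contributes at most $d(x,o)$.
- If $o\in H$, then both $h_x$ and $q_x/2$ are at most $d(x,o)$, so $p_x\le d(x,o)$.
- If $o\in I$, then $h_x\le d(x,o)$. Let $z_o$ be the point of $W$ nearest to $o$. Then $d(x,z_o)\le2d(x,o)$, and therefore
$$p_x\le\max\{q_x/2,d(x,o)\}\le d(x,o)+\tfrac12\bigl(q_x-d(x,z_o)\bigr)^+.$$

For each $o\in I$, the extra terms in the last case sum to at most $\frac12\mathrm{gain}(z_o,q)\le\theta$. Thus $\mathrm{cost}_p(O)\le\mathrm{OPT}(Y)+|D|+\theta|I|$. $\square$

**Renewing the plan.** The next lemma turns any procedure for computing plans into a dynamic algorithm. We allow randomization for later use.

**Lemma 2.7.** *Let $c\le5$ and $\Lambda\ge n^*$. Suppose that a procedure, given a nonempty $X$ with $|X|\le n^*$, always stops within $O(\Lambda n^*)$ steps. Suppose also that with probability at least $1-(n^*)^{-4}$ it succeeds, meaning that it returns a $c$-robust plan within $O(\Lambda\cdot\mathrm{OPT}(X))$ steps.*

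*Then there is a dynamic algorithm with worst-case update time $O(\Lambda/\varepsilon^2)$ and total recourse $O(n/\varepsilon^2)$. Against an adaptive adversary, its solution at any given time is a $(c+O(\varepsilon))$-approximation with probability at least $1-1/n^*$. If the procedure is deterministic, so is the algorithm, and the guarantee always holds.*

*Proof.* The algorithm outputs the solution of an *active* plan, initially the empty plan for $X^0$. It prepares the next plan in a *phase*, whose work is divided into units. A phase takes a snapshot of the current points and then does the following.

1. It computes a plan for the snapshot, performing $\Lambda$ steps per unit. An empty snapshot needs no work.
2. It waits for $|B|+|H|$ units.
3. It replays on the new plan the updates received since the snapshot, one per unit. When none is pending, the new plan becomes active and the phase ends.

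At each update, we first apply the update to the active plan. We then start a phase if none is running, and perform up to $M=\lceil\gamma/\varepsilon^2\rceil$ units of the running phase. Here $\gamma$ is a large absolute constant. The time bound is immediate.

*Recourse.* The opening of a point of $B\cup H$ is charged to a unit of step 2, and there are at most $M$ units per update. All other openings are of inserted points or substitutes. There are $O(1)$ of these per update, because each update is applied to at most two plans. Closings do not outnumber openings, so the total recourse is $O(Mn)$.

*Approximation.* A phase that starts at time $s$ and ends at time $s+\ell$ has *length* $\ell$. Call it *short* if $\ell\le\varepsilon^2\mathrm{OPT}^s$. If its computation succeeds, then $M\ell\le O(\mathrm{OPT}^s)+\ell$, so it is short. In any case $M\ell\le O(n^*)+\ell$, so $\ell\le n^*$. We regard the initial plan as coming from a phase of length zero at time $0$.

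Suppose that the phase containing time $t$ and its predecessor are both short. Consider a plan that is active or in preparation after update $t$, and let $s_0$ be the time of its snapshot. We claim that
$$t-s_0\le12\varepsilon^2\,\mathrm{OPT}^t\qquad\text{and}\qquad\mathrm{OPT}^{s_0}\le5\,\mathrm{OPT}^t.\tag{6}$$

Let the current phase start at $s$. Lemma 2.2 gives $t-s\le\varepsilon^2(2\,\mathrm{OPT}^t+t-s)$. Hence $t-s\le3\varepsilon^2\mathrm{OPT}^t$ and $\mathrm{OPT}^s\le3\,\mathrm{OPT}^t$. If the phase ends at $t$, this proves the claim.

Otherwise $t-s+1\le\varepsilon^2\mathrm{OPT}^s\le3\varepsilon^2\mathrm{OPT}^t$, so $\mathrm{OPT}^{s-1}\le3\,\mathrm{OPT}^t$ by Lemma 2.2. The previous phase ended at $s-1$. By the preceding paragraph, its length is at most $3\varepsilon^2\mathrm{OPT}^{s-1}\le9\varepsilon^2\mathrm{OPT}^t$. This gives the first part of (6), and Lemma 2.2 gives the second.

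By (6) and Lemma 2.3(a), both error terms in Lemma 2.6 are $O(\varepsilon)\,\mathrm{OPT}^t$, as required.

*Probability.* The two relevant phases start in $[t-2n^*-1,\,t]$. Each phase runs on a fixed snapshot with fresh random bits. So for each time $s$, the probability that a phase starts at $s$ and fails is at most $(n^*)^{-4}$, whatever the adversary does. A union bound over this interval finishes the proof. $\square$

*Proof of Theorem 2.1.* Take $\rho=r$, run Algorithm 1 with exact gains, and find the set $B$ of Lemma 2.5 by enumeration. Apply Lemma 2.7 with $\Lambda=2^{O(n^*)}$. $\square$

It remains to show that the constant $\sqrt2$ cannot be lowered.

**Proposition 2.8.** *Let $n^*\ge10/\varepsilon$, and consider an algorithm whose solution at each time is a $c$-approximation with probability at least $2/3$. On some update sequence, its expected amortized recourse is $\Omega(\varepsilon n^*)$ in each of the following cases:*

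- *(i) $c=\sqrt2-\varepsilon$, and the adversary is adaptive or the algorithm is deterministic;*
- *(ii) $c=(1+\sqrt2)/2-\varepsilon$, and the adversary is oblivious.*

*Proof.* Insert $N=n^*-1$ base points at mutual distance $\sqrt2$. In each of $N$ rounds, insert one extra point $h$ and then delete it. All distances between distinct points will lie in $\{1/\sqrt2,\sqrt2\}$, so the triangle inequality holds. There are $3N$ updates, so it suffices to force expected recourse $\Omega(\varepsilon N)$ per round.

(i) Let $A$ be the set of base points that are open at the start of the round. Place $h$ at distance $1/\sqrt2$ from each point of $A$, and at distance $\sqrt2$ from all other points. Put
$$\mu=|A|/\sqrt2+N-|A|\ge N/\sqrt2.$$
Opening $h$ and the base points outside $A$ costs $\mu+1$.

The algorithm pays $1$ for each point of $A$ that stays open, and $\sqrt2$ for each other base point that stays closed. If it changes the status of $j$ base points, it therefore pays at least $\sqrt2(\mu-j)$. A $c$-approximation requires $\sqrt2(\mu-j)\le(\sqrt2-\varepsilon)(\mu+1)$, which gives $j\ge\varepsilon N/2-1$.

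(ii) Place $h$ at distance $1/\sqrt2$ from all base points, and at distance $\sqrt2$ from earlier extra points. Let $a$ base points be open while $h$ is present, and $a'$ after it is deleted. With probability at least $1/3$, both solutions are $c$-approximations. In that case
$$a+(N-a)/\sqrt2\le c\,(N/\sqrt2+1)\qquad\text{and}\qquad a'+\sqrt2(N-a')\le cN.$$
These give $(\sqrt2-1)a\le(c-1)N+2$ and $(\sqrt2-1)(N-a')\le(c-1)N$. Adding them yields $(\sqrt2-1)(a'-a)\ge2\varepsilon N-2$. $\square$

## 3 The Golden Ratio in Near-Linear Time

We now replace the enumeration by a greedy procedure and the exact gains by sampling.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2]$, a randomized fully dynamic algorithm maintains a set $S^t\subseteq X^t$ such that, against an adaptive adversary:*

- *every update takes $O(\varepsilon^{-6}n^*\log n^*)$ time;*
- *for each $t$, $C(X^t,S^t)\le(\varphi+\varepsilon)\,\mathrm{OPT}^t$ with probability at least $1-1/n^*$;*
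- *$\sum_{t=1}^n|S^t\triangle S^{t-1}|=O(n/\varepsilon^2)$.*

**Testing gains by sampling.** Let $\omega_x>0$ be weights with total $w\ge1$. Let $0\le g_x\le K\omega_x$, and let $\mu\ge1$ be a threshold. To *test* $\sum_xg_x$ against $\mu$, draw $\lceil wL\rceil$ points independently with probabilities $\omega_x/w$, where $L=\Theta(\varepsilon^{-2}\log(n^*/\varepsilon))$. Accept if the average of $g_xw/\omega_x$ exceeds $(1+\varepsilon/2)\mu$.

Each sampled value lies in $[0,Kw]$ and has mean $\sum_xg_x$. By Chernoff's bound, the test rejects if the sum is at most $\mu$ and accepts if it is at least $(1+\varepsilon)\mu$, except with probability $(\varepsilon/n^*)^b$. Here $b$ is any desired constant. A plan will use $O((n^*/\varepsilon)^2)$ tests, each with fresh samples. So the probability that any of them errs can be made smaller than any fixed power of $1/n^*$. Unless stated otherwise, we assume that none errs.

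**Computing radii and hubs.** For each $z$, and for $\tau=2^j/|X|$ with $j=0,1,\dots$, test $\mathrm{gain}(z,\tau)$ against $1$ using the weights $\omega_x=\tau$. Let $\rho_z$ be the first $\tau$ that is accepted or is at least $2$.

No value $\tau\le r_z$ is accepted, and the search stops at the latest at the first $\tau\ge2r_z$. Hence $r_z\le\rho_z\le4r_z$. The total time is $O(|X|RL)$. Even if tests err, we have $1\le R<4|X|$.

All remaining tests use $\omega=\rho$. An array with $|X|\rho_x$ copies of each $x$ supplies each sample in constant time, so a test takes $O(RL)$ time. In Algorithm 1, we test $\mathrm{gain}(z,v)$ against $\theta$. If the test accepts, we compute $G$ exactly and accept $z$ provided that $G\ge\theta$.

**The greedy procedure.** Fix a price $\lambda\in[1,2]$. The *levels* are the integer powers of $1+\varepsilon$, together with $\infty$. Each $z\in X\setminus H$ is examined at every level in $[\rho_z/4,\,100\rho_z/\varepsilon]$ and at level $\infty$. This makes $O(\varepsilon^{-1}\log(1/\varepsilon))$ examinations per point.

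> **Algorithm 2: Greedy$(X,\rho,H,q,\lambda)$**
> 1. Set $B\leftarrow\emptyset$, and process the examinations in order of nondecreasing level.
> 2. At level $\tau$, the *bid* of $x$ is $\beta_x=\min\{\tau,q_x,d(x,B)\}$.
> 3. To examine $z\notin B$, test $\mathrm{gain}(z,\beta)$ against $\lambda$. If the test accepts, add $z$ to $B$ and update $d(x,B)$ for all $x$.

Let $B_\tau$ be the set $B$ after all examinations at levels up to $\tau$, and let $\beta^\tau=\min\{\tau,q,d(\cdot,B_\tau)\}$. For $z\in X\setminus H$ and a level $\tau$,
$$\mathrm{gain}(z,\beta^\tau)\le(1+\varepsilon)\lambda\le3\qquad\text{if }\tau\le100\rho_z/\varepsilon\text{ or }\tau=\infty.\tag{7}$$
Indeed, the gain is at most $1$ when $\tau<\rho_z/4\le r_z$, and it is zero when $z\in B_\tau$. In all other cases $z$ was rejected at level $\tau$, and bids cannot rise within a level.

Every interval $[4r_z,8r_z]$ contains a level, and (7) applies to $z$ at that level. So Lemma 2.4 applies to $B_\tau$ with $\sigma=\tau/8$, and
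$$d(z,B_\tau\cup H)\le12r_z\qquad\text{whenever }\tau\ge8r_z.\tag{8}$$
For $\tau=\infty$, this is (P2).

Let $\alpha_x$ be the largest bid that $x$ ever makes, and let $a=\beta^\infty=\min\{q,d(\cdot,B)\}$ be the final bids. When $z$ joins $B$, the bids fall by $\mathrm{gain}(z,\beta)\ge\lambda$ in total. Once the bid of $x$ has fallen, it equals $d(x,B)$ forever and never rises again. Therefore
$$\lambda|B|+\sum_xa_x\le\sum_x\alpha_x.\tag{9}$$
Bids up to a finite level $\tau$ are at most $\tau$, and later bids are at most $d(x,B_\tau)$. Hence
$$\alpha_x\le q_x\qquad\text{and}\qquad\alpha_x\le\max\{\tau,d(x,B_\tau)\}.\tag{10}$$

The next lemma shows that the factor-$2$ dual bound of [16] survives, even though each point is examined at only a few levels. Let $\kappa=(1+\varepsilon)^2$.

**Lemma 3.2.** *Every $z\in X\setminus H$ satisfies $\sum_x\bigl(\alpha_x-2(1+\varepsilon)d(x,z)\bigr)^+\le\kappa\lambda$.*

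*Proof.* Let $\tau$ be the largest level with $\tau\le\min\{100\rho_z/\varepsilon,\,d(z,B_\tau)\}$. It exists because $B_\tau$ is empty for small $\tau$. For a point $x$, write $\bar\alpha=\alpha_x/(1+\varepsilon)$ and $\delta=d(x,z)$. We show that
$$\beta^\tau_x\ge\bar\alpha-\delta\qquad\text{whenever }\bar\alpha>2\delta.$$
Then $(\bar\alpha-2\delta)^+\le(\beta^\tau_x-\delta)^+$ for every $x$, and the lemma follows from (7).

We check the three terms in the definition of $\beta^\tau_x$. First, $q_x\ge\alpha_x$. Second, $\tau\le d(z,B_\tau)\le d(x,B_\tau)+\delta$, so (10) gives $d(x,B_\tau)\ge\alpha_x-\delta$. It remains to show that $\tau\ge\bar\alpha-\delta$. Let $\tau'=(1+\varepsilon)\tau$. By the choice of $\tau$, one of two cases holds.

- Suppose $d(z,B_{\tau'})<\tau'$. Then (10) at level $\tau'$ gives $\alpha_x\le\tau'+\delta$, so $\bar\alpha\le\tau+\delta$.
- Suppose $\tau'>100\rho_z/\varepsilon$. Then $d(z,B_\tau)\ge\tau>66r_z/\varepsilon$, so (8) forces $d(z,H)\le12r_z$. Hence
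$$(1+\varepsilon)\bar\alpha\le q_x\le2d(x,H)\le2\delta+24r_z<\bar\alpha+24r_z.$$
This gives $\bar\alpha<24r_z/\varepsilon<\tau$. $\square$

**Lemma 3.3.** *For every admissible $p$ and every $O\subseteq X\setminus H$, in the notation of (3),*
$$\lambda|B|+\sum_xa_x\le\kappa\,(\lambda|O|+2\Delta+2\Pi).\tag{11}$$
*Moreover, the plan is $c$-robust for $c=\kappa\max\{\lambda,\,1+1/\lambda\}$.*

*Proof.* Summing Lemma 3.2 over $z\in O$ gives $\sum_{x\in X_1}\alpha_x\le\kappa(\lambda|O|+2\Delta)$. On $X_2$ we have $\alpha_x\le q_x\le2p_x$. Together with (9), this proves (11).

Summing (7) at level $\infty$ over $z\in O$ gives $\sum_{x\in X_1}a_x\le\kappa\lambda|O|+\Delta$. Since $p\le q$, point $x$ contributes $\min\{a_x,p_x\}$ to $\mathrm{cost}_p(B)$. On $X_1$ we bound this by $a_x$, and on $X_2$ by $a_x/\lambda+(1-1/\lambda)p_x$. Thus
$$\begin{aligned}\mathrm{cost}_p(B)&\le\frac1\lambda\Bigl(\lambda|B|+\sum_xa_x\Bigr)+\Bigl(1-\frac1\lambda\Bigr)\Bigl(\sum_{x\in X_1}a_x+\Pi\Bigr)\\&\le\kappa\Bigl(\lambda|O|+\Bigl(1+\frac1\lambda\Bigr)(\Delta+\Pi)\Bigr).\end{aligned}$$
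This gives (P1), and (P2) is part of (8). $\square$

*Proof of Theorem 3.1.* Take $\lambda=\varphi=1+1/\varphi$. By Lemma 3.3, the plan is $\kappa\varphi$-robust.

The tests take $O(|X|RL\,\varepsilon^{-1}\log(1/\varepsilon))$ time in total. This also covers bucket-sorting the examinations, which occupy $O(\varepsilon^{-1}\log(n^*/\varepsilon))$ levels. Each accepting test in Algorithms 1 and 2 costs a further $O(|X|)$ time. There are $O(R)$ such tests, by Lemma 2.3(a), (9) and (10).

With $\Lambda=\varepsilon^{-4}n^*\log n^*$, the total time is therefore $O(\Lambda\cdot\mathrm{OPT}(X))$. If tests err, we still have $R<4n^*$ and at most $2n^*$ accepting tests in Algorithms 1 and 2, so the time is $O(\Lambda n^*)$. Lemma 2.7 now applies. $\square$

## 4 Worst-Case Recourse

So far, a new plan replaces the old one in a single update. In this section we spread the replacement over the phase.

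**Theorem 4.1.** *For every $\varepsilon\in(0,1/2]$, a randomized fully dynamic algorithm maintains a set $S^t\subseteq X^t$ such that, against an adaptive adversary:*

- *every update takes $O(\varepsilon^{-6}n^*\log n^*)$ time;*
- *for each $t$, $C(X^t,S^t)\le(2+\varepsilon)\,\mathrm{OPT}^t$ with probability at least $1-1/n^*$;*
- *$|S^t\triangle S^{t-1}|=O(1/\varepsilon^2)$ for every $t$.*

We use the plans of Section 3 with $\lambda=2$, which are $2\kappa$-robust. Such a plan can afford to pay for its facilities twice. Indeed, if $Y$ arises from its snapshot by at most $u$ updates, then (11) and Lemma 2.6 give
$$V:=2|B|+\sum_{x\in X}\min\{q_x,d(x,B)\}\le2\kappa\,\bigl(\mathrm{OPT}(Y)+\theta u\bigr).\tag{12}$$

**Moving between two plans.** Consider two plans, and mark the data of the second with primes. Let $J=X\cap X'$, and let $w_x=\min\{q_x,q'_x\}$ for $x\in J$. For $Z\subseteq B\cup B'$, define
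$$\Psi(Z)=|Z|+\sum_{x\in J}\min\{w_x,d(x,Z)\}.$$

**Lemma 4.2.** *In time $O(n^*(|B|+|B'|+1))$, one can find a sequence of at most $|B|+|B'|$ additions and removals that turns $B$ into $B'$. Every set $Z$ along the way contains $B$ or $B'$, and satisfies $\Psi(Z)\le\max\{V,V'\}$.*

*Proof.* Starting from $B$, scan $B'\setminus B$ and add each point whose addition does not increase $\Psi$. Then add the skipped points. Each of these still increases $\Psi$, because the saving from a point can only shrink as the set grows. So $\Psi$ first falls and then rises, and never exceeds $\max\{\Psi(B),\Psi(B\cup B')\}$.

Construct a sequence from $B'$ to $B\cup B'$ in the same way, and append its reverse. Finally, $\Psi(B)\le V$, $\Psi(B')\le V'$ and $\Psi(B\cup B')\le(V+V')/2$. $\square$

For the current set $Y$, put $E=\widehat H\cup(\widehat B\setminus B)\cup(Y\setminus X)$, and define $E'$ likewise. Then $T=E\cup(B\cap Y)$, and after $u$ updates $|E|\le|H|+u$.

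**Lemma 4.3.** *Suppose both snapshots were taken within the last $u$ updates. Let $Z$ be a set from Lemma 4.2, and let $U=E\cup E'\cup(Z\cap Y)$. Then*
$$C(Y,U)\le\Psi(Z)+|H|+|H'|+O(\theta u).$$

*Proof.* We have $|U|\le|Z|+|H|+|H'|+2u$, and all points of $Y\setminus J$ are open. The argument is symmetric in the two plans, so assume $Z\supseteq B$. Then $U\supseteq T$, and (5) gives $d(x,U)\le24r_x\le K\rho_x$ on $J\cap Y$.

First consider $J_0=\{x\in J:r_x>4r'_x\}$. For $x\in J_0$, the quantity $\mathrm{gain}(x,r'_x)$ equals $1$ in $X'$ and is less than $1$ in $X$. So some $h\in X'\setminus X$ has $d(x,h)<r'_x<r_x/4$. Grouping $J_0$ by $h$ gives at most $u$ groups.

Let $x$ have the largest radius in a group $A$. All of $A$ lies within distance $r_x/2$ of $x$, so $1=\mathrm{gain}(x,r_x)\ge|A|r_x/2$. The radii in each group therefore sum to at most $2$. Hence $J_0\cap Y$ has connection cost at most $48u$.

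Every other $x\in J\cap Y$ also satisfies $d(x,U)\le96r'_x\le K\rho'_x$. Since $U\supseteq\widehat H\cup\widehat{H'}$, Lemma 2.3(d) applies to both plans. It shows that $(d(x,U)-w_x)^+$ sums to at most $2\theta u$ over these points. Their connection cost is thus at most
$$\sum_{x\in J}\min\{w_x,d(x,Z\cap Y)\}+2\theta u.$$
At most $u$ points of $Z$ have been deleted, and each lies in $X\setminus H$ or in $X'\setminus H'$. By (2) and Lemma 2.3(b), the displayed quantity is at most $\Psi(Z)-|Z|+4\theta u$. $\square$

*Proof of Theorem 4.1.* We keep the schedule of Lemma 2.7, with $\Lambda$ as in Section 3. Let the unprimed plan be the active one. A phase now does the following.

1. It computes the new plan and the sequence of Lemma 4.2.
2. It replays the pending updates on the new plan. From then on, each update is applied to both plans at once.
3. It opens the points of $E'$, one per unit. Points that join $E'$ later are opened immediately.
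4. It advances $Z$ along the sequence, one step per unit, and outputs $E\cup E'\cup(Z\cap Y)$.
5. It stops maintaining the old plan, and closes the remaining points of $E\setminus T'$, one per unit.

Deleted points are always closed immediately. Each update causes $M+O(1)$ changes and takes $O(M\Lambda)$ time.

Fix a time $t$. Suppose that its phase and the previous one are short and that both computations succeed. By (6), the terms $|H|$, $|H'|$ and $\theta u$ are $O(\varepsilon)\,\mathrm{OPT}^t$ for the plans in use. Outside step 4, the output is the solution of one plan together with $O(\varepsilon)\,\mathrm{OPT}^t$ extra facilities, so Lemma 2.6 applies. In step 4, we combine Lemmas 4.2 and 4.3 with (12). In both cases the cost is at most $(2+O(\varepsilon))\,\mathrm{OPT}^t$.

It remains to show that the two phases are likely to be short. This needs care, because a phase now inherits work from its predecessor. Let phase $j$ have length $\ell_j$ and snapshot optimum $k_j$, and let $e_j=(\ell_j-\varepsilon^2k_j)^+$. As before, $\ell_j\le n^*$ always.

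By Lemma 2.2, $k_{j-1}\le2k_j+\ell_{j-1}+1$. Substituting this into $\ell_{j-1}\le e_{j-1}+k_{j-1}/4$ gives $\ell_{j-1}\le2e_{j-1}+k_j+1$. If computations $j-1$ and $j$ succeed, phase $j$ needs $O(k_j+1+\ell_{j-1}+\ell_j)$ units. For $\gamma$ large enough, it follows that
$$\ell_j\le\frac{\varepsilon^2}{3}\,(k_j+1+e_{j-1}).$$
If $e_{j-1}\ge1$, this gives $e_j\le e_{j-1}/2$. If $e_{j-1}\le1$, it gives $e_j=0$, because either $k_j\ge1$, or $k_j=0$ and the integer $\ell_j$ is below $1$.

The initial phase has $e_0=0$. So the two phases relevant at time $t$ are short whenever the last $\lceil\log_2n^*\rceil+3$ computations succeed, or all computations succeed if there have been fewer. These computations start within the last $O(n^*\log n^*)$ updates. Each can be made to fail with probability below any fixed power of $1/n^*$, so a union bound completes the proof. $\square$
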